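# Implicit modal quantification with transitive closure and fixpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logic IQML of Padmanabha and Ramanujam describes structures with unboundedly many accessibility relations by means of two variable-free modalities. Its authors asked for further forms of implicit quantification, and for a treatment of transitive closure. We study the modal μ-calculus whose modalities are closed regular programs over agent variables. In these programs any number of universal and existential quantifiers over agents may be interleaved with steps. Atoms are propositional, tests are sentences, fixpoints range over sets of worlds, and no quantifier occurs under a Kleene star. We prove that satisfiability, over arbitrary relations and a constant set of agents, is decidable and Tower-complete. The lower bound holds for the conjunction of one box and one diamond. The restriction on stars cannot be dropped: IQML with fixpoints becomes undecidable, and has no recursive axiomatization, when we add a single modality that remembers one agent along arbitrary paths.

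## 1 Introduction

Multi-modal logics usually fix their set of modal indices in advance. This is inconvenient for systems whose number of agents or actions is unknown. Term modal logic [6] removes the restriction by allowing quantification over the index in $\Box_x$. The price is undecidability, which persists in the fragment PTML whose atoms are propositions [13].

Several decidable fragments are known. One may bound the number of variables, as in the monodic fragment [13] and the two-variable fragment [15]. One may also tie each quantifier to an adjacent modality, as in the fragments of Orlandelli and Corsi [12] and the bundled fragments of first order modal logic [16, 9, 8]. None of these results covers transitive closure. Wolter [21] treats first order common knowledge for a fixed set of agents. Humml and Schröder [7] treat common knowledge of groups described by formulas, without variables that remember an agent along a path.

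Padmanabha and Ramanujam [14] isolate the variable-free logic IQML, whose modalities $[\exists]$ and $[\forall]$ stand for $\exists x\,\Box_x$ and $\forall x\,\Box_x$. They end with two suggestions. The first is to look for other forms of implicit quantification. The second is to add transitive closures of the accessibility relations, which they consider necessary for specifying infinite-state systems, and which they expect to be difficult.

We take up both. A modality will be any closed regular program built from steps, tests and quantifiers over agents, with no quantifier under a star. For instance,
$$[\exists x;x^*]\varphi,\qquad [\forall x;\exists y;(x\cup y)^*]\varphi,\qquad [\forall x;\forall y;(x;y)^*;\exists z;(x\cup z)^*]\varphi$$
are formulas. The second says that every agent has a partner with whom $\varphi$ is common knowledge. On top of these modalities we allow the full μ-calculus. We show that the resulting logic is decidable and Tower-complete (Theorem 1), and that one quantifier under a star can destroy decidability (Theorem 2). The logic bounds neither the number of variables nor their alternation. It does not subsume the fragments above, since it does not let a box and a diamond share a variable.

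The closest earlier result comes from constraint satisfaction. Chen, Madelaine and Martin [3] proved that entailment between first order sentences built from atoms with $\wedge,\forall,\exists$ is decidable; see also Bova and Mogavero [1]. That problem is the special case of ours with two modalities, no star and no fixpoint (Section 2). Ding and Yang [4] give a general theory of bisimulations and axiomatizations for bundled modalities, in a setting without bound agent variables or fixpoints.

The difficulty is that boxes overlap. A box evaluated at one world chooses witnesses that matter arbitrarily far down a path, and meanwhile other boxes choose further witnesses, which may depend on the earlier ones. We record what remains of a box by a quantified version of Brzozowski's derivative [2], and we produce witnesses by a chase [10]. This gives a satisfiability game in the style of Niwiński and Walukiewicz [11], but with positions of unbounded size. The main step is to show that a refutation needs only boundedly many witnesses at a time.

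## 2 The logic

**Definition 1 (syntax).** Let $p$ range over propositions, $x$ over agent variables and $X$ over fixpoint variables. The programs and formulas of $\mathsf{IQML}^*_\mu$ are given by
$$\pi::=x\mid\forall x\mid\exists x\mid\varphi?\mid\pi;\pi\mid\pi\cup\pi\mid\pi^*,\qquad \varphi::=p\mid X\mid\neg\varphi\mid\varphi\wedge\varphi\mid[\pi]\varphi\mid\mu X.\varphi .$$
We read a program as a regular expression whose letters are *steps* $x$, *quantifiers* and *tests*. We require the following.

1. In $[\pi]\varphi$ the program is *closed*: in each of its words, every step $x$ is preceded by a quantifier on $x$.
2. Tests have no free fixpoint variables, and $X$ is positive in the body of $\mu X.\varphi$.
3. No quantifier letter occurs under a star.

The *rank* of a formula is the largest number of quantifier letters in a word of one of its programs.

**Definition 2 (structure).** As in [14], a structure is $\mathcal M=(W,(R_i)_{i\in I},\mathit{val})$. Here $W$ is a non-empty set of worlds, $I$ is a non-empty countable set of agents, each $R_i\subseteq W\times W$ is arbitrary, and $\mathit{val}$ assigns a set of propositions to each world.

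**Definition 3 (semantics).** Let $\theta$ be a property of a world and an assignment of agents to variables. Quantifiers range over $I$, and $\Box_x$ is the box of the relation assigned to $x$. Put
$$[x]\theta=\Box_x\theta,\qquad[\forall x]\theta=\forall x\,\theta,\qquad[\exists x]\theta=\exists x\,\theta,\qquad[\varphi?]\theta=(\varphi\to\theta),$$
$$[\pi;\rho]\theta=[\pi][\rho]\theta,\qquad[\pi\cup\rho]\theta=[\pi]\theta\wedge[\rho]\theta,\qquad[\pi^*]\theta=\bigwedge_{n\ge0}[\pi^n]\theta .$$
A closed program thus defines a monotone operator on sets of worlds. The remaining clauses are those of the μ-calculus.

We write $\langle\pi\rangle$ for $\neg[\pi]\neg$. Note that inside a diamond the quantifiers are dualized. The modalities of IQML are $[\exists]=[\exists x;x]$ and $[\forall]=[\forall x;x]$, with duals $\langle\forall\rangle$ and $\langle\exists\rangle$ respectively. Iteration of a *closed* program is definable by a fixpoint, for example $[\forall]^*\varphi=\nu X.(\varphi\wedge[\forall]X)$.

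To recover the problem of [3], read $P_j(a_1,\dots,a_r)$ as "no path labelled $a_1\cdots a_r$ leads to $p_j$". Every countable relational structure arises in this way at the root of a tree. A sentence $Q\bar x\bigwedge_jP_j(\bar x_j)$ becomes $[Q\bar x;\bigcup_j(\bar x_j;p_j?)]\bot$.

Let $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. The class Tower consists of the problems solvable in time $\exp_{f(n)}(1)$ for an elementary function $f$. Completeness is under elementary reductions [18].

**Theorem 1.** *Satisfiability for $\mathsf{IQML}^*_\mu$ is Tower-complete. There is a constant $c$ such that sentences of length $n$ and rank $k$ are decided in time $\exp_{k+c}(n)$. The lower bound holds for formulas $[\pi]\bot\wedge\langle\rho\rangle\top$ with propositional tests.*

We prove the upper bound in Sections 3–5 and the lower bound in Section 6.

## 3 Constraints and derivatives

Fix a sentence $\varphi_0$ of rank at most $k$, where $k\ge1$.

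### Normal form

Working from the inside out, replace each test $\chi?$ by $p_\chi?$ and conjoin $[\forall]^*(p_\chi\leftrightarrow\chi)$. This preserves satisfiability. Pass to negation normal form.

Next, replace each program by a finite automaton $A$ whose state records the variables quantified so far. By condition 3, each state $q$ has a *level* $|q|\le k$, the length of this record. The initial state $q_A$ has level $0$. There are three kinds of transitions:

- a *test* of a proposition or of $\top$, which keeps the level;
- a *step* $i$, with $1\le i\le|q|$, which keeps the level;
- a *quantifier* $\forall$ or $\exists$, which raises the level by one.

In the automaton of a diamond we interchange the labels $\forall$ and $\exists$.

Definition 3 amounts to the following *game of $A$ with goal $U\subseteq W$*. A position consists of a world, a state $q$ and agents $a_1,\dots,a_{|q|}$. A test may be taken if it is true. Step $i$ moves to an $R_{a_i}$-successor. A quantifier appends an agent, chosen by Adam for $\forall$ and by Eve for $\exists$. In a box, Adam chooses transitions and successors, and he wins only by stopping in a final state at a world outside $U$. In a diamond, Eve makes these choices, and she wins only by stopping in a final state at a world in $U$.

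Whether one can stop before the first step depends only on the current valuation. We treat this case by a propositional side condition. So we may assume that *every path from $q_A$ to a final state contains a step*.

Finally, give each occurrence of a modality its own automaton, and make bound variables distinct. The *target* of a state of $A$ is the formula $\psi$ in $[A]\psi$ or $\langle A\rangle\psi$. All this costs at most one exponential in size. From now on $\varphi_0$ denotes the result.

Order the fixpoint variables linearly, outer before inner. An infinite sequence of subformulas is *bad* if the first variable, in this order, that occurs in it infinitely often is a μ-variable. We use two standard facts about the μ-calculus with monotone modalities [20, 5].

First, truth is given by the evaluation game, in which Eve must avoid bad plays. At $(w,[A]\psi)$ or $(w,\langle A\rangle\psi)$, Eve chooses a goal $U$ for which she wins the game of $A$ from $w$. Adam then continues at some $(v,\psi)$ with $v\in U$.

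Second, in every structure the true pairs $(w,\psi)$ have *signatures* $s(w,\psi)$, taken from a well-ordered set, with the following properties.

- **(S1)** Both conjuncts of a conjunction, some disjunct of a disjunction, and the body of a binder have signature at most that of the whole formula.
- **(S2)** If $\chi$ is $[A]\psi$ or $\langle A\rangle\psi$, then Eve wins the game of $A$ from $w$ with goal $\{v\mid s(v,\psi)\le s(w,\chi)\}$.
- **(S3)** There is no bad sequence of true pairs in which each variable is followed by its body at the same world, and each other pair by a pair of no greater signature.

### Constraints

Fix a countably infinite set of *parameters*, which will serve as names of agents.

**Definition 4.** *Constraints* are given by
$$\theta::=q(t_1,\dots,t_{|q|})\mid\forall y\,\Theta\mid\exists y\,\Theta .$$
Here $q$ is a state of a box automaton, each $t_i$ is a parameter or a variable, and $\Theta$ is a finite non-empty set of constraints, read conjunctively. The *weight* of $\theta$ is the maximum, over its atoms $q(\bar t)$, of $k-|q|$ plus the number of quantifiers above that atom. We use only constraints of weight at most $k$, up to renaming of bound variables.

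Let $V$ be a set of propositions. Write $q\Rightarrow_Vq'$ if $q'$ is reachable from $q$ by tests true in $V$. A state *exits under $V$* if a final state is reachable from it by such tests and by quantifier transitions. The *exits* of $\theta$ are the targets of those of its states that exit.

The only *opening* of $Qy\,\Theta$ is $Qy\,\Theta$ itself. The openings of $q(\bar t)$ under $V$ are the constraints $Qy\,\{q''(\bar t,y)\}$ with $q\Rightarrow_Vq'\xrightarrow{Q}q''$.

**Definition 5 (derivative).** For a parameter $a$, the set $\partial\theta=\partial_{V,a}\theta$ is defined by
$$\begin{aligned}
\partial\,q(\bar t)&=\{q''(\bar t)\mid q\Rightarrow_Vq'\xrightarrow{i}q'',\ t_i=a\}\ \cup\ \bigcup\{\partial\theta'\mid\theta'\text{ an opening of }q(\bar t)\},\\
\partial\,\exists y\,\Theta&=\{\exists y\,\partial\Theta\},\\
\partial\,\forall y\,\Theta&=\{\forall y\,\partial\Theta\}\cup\partial(\Theta[a/y]).
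\end{aligned}$$
Here $\partial\Theta=\bigcup_{\theta\in\Theta}\partial\theta$, the equality $t_i=a$ is syntactic, and $Qy\,\emptyset$ is omitted.

The recursion terminates because removing a quantifier lowers the weight. The same induction gives the next lemma.

**Lemma 1.**

(a) *If $Qy\,\Theta$ is an opening of $\theta$, then $\partial(Qy\,\Theta)\subseteq\partial\theta$. The members of $\Theta[b/y]$ have smaller weight than $\theta$, and their exits are exits of $\theta$.*

(b) *The derivative does not increase weight, and $\partial(\Theta[b/y])=(\partial\Theta)[b/y]$ for $b\ne a$.*

(c) *The only parameter that $\partial$ can introduce is $a$. Every atom of $\partial\theta$ has among its arguments $a$ and all the parameters of some atom of $\theta$.*

Atoms have at most $k$ arguments. So by (c), *nothing survives derivatives by $k+1$ distinct parameters*. This remains true if openings are instantiated in between.

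Now fix a structure and a map $\eta$ from parameters to agents. An atom $q(\bar a)$ with target $\psi$ *holds at $(w,\alpha)$* if Eve wins from $(w,q,\eta\bar a)$ with goal $\{v\mid s(v,\psi)\le\alpha\}$. Extend this to all constraints as in first order logic.

**Lemma 2.** *Let $\theta$ hold at $(w,\alpha)$, and let $V$ be the valuation at $w$. Then the openings of $\theta$ hold at $(w,\alpha)$, and each exit $\psi$ is true at $w$ with $s(w,\psi)\le\alpha$. If $(w,v)\in R_{\eta(a)}$, then all members of $\partial_{V,a}\theta$ hold at $(v,\alpha)$.*

*Proof.* Adam can follow any enabled transition of a box automaton. This gives the first two claims and the first part of the clause for atoms in Definition 5. The rest is an induction on weight. For $\exists y$ we keep the same witness at $v$. For $\forall y$ we use that $w$ and $v$ have the same agents, and that $\eta(a)$ is one of them. ∎

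## 4 Satisfiability games and completeness

In the game $\mathcal G$, Eve describes a model one world at a time, while Adam chooses a path through it by following diamonds. The pursuit of one diamond is called a *run*. A position has four main components, all initially empty.

- The *base* $\Gamma$ is a finite set of constraints.
- The *store* is a finite forest of *entries*, listed in order of creation. Each entry holds a finite set of constraints, and each root has an *age*. The exits of a root are the exits of all constraints in its tree.
- The *focus* is an atom $q(\bar a)$, with $q$ a state of a diamond automaton. It records the progress of the current run.
- The *window* lists the $k$ most recently used distinct parameters of steps, or all of them if there are fewer.

A step is *novel* if its parameter is not in the window. A parameter is *fresh* if it does not occur in the position. The position also records the choices made so far in the current round, which entries were created in the current run, and whether that run has made a novel step.

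A *chase* is a finite sequence of operations of two kinds.

- *Copy.* For some $\theta\in\Gamma$ not yet copied in this chase, add a root of age $0$ holding $\{\theta\}$.
- *Expand.* Choose an entry, an opening $Qy\,\Theta$ of one of its constraints, and a parameter $b$, which must be fresh if $Q=\exists$. Give the entry a child holding $\Theta[b/y]$.

**Definition 6 (a round of $\mathcal G$).**

1. Eve chooses a set $V$ of propositions of $\varphi_0$, a set $T$ of subformulas, and a disjunct of each disjunction in $T$. If the state of the focus exits under $V$, she may *close* the run.

   The set $T$ must contain the exits of the base and of the roots, the target of the run if it is closed, and $\varphi_0$ in the first round. Its literals must agree with $V$. It must be closed under the *local edges*, which lead from a conjunction to its conjuncts, from a disjunction to the chosen disjunct, and from a binder or variable to its body. No path of local edges in $T$ may be bad.

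   Then $q_A()$ is added to $\Gamma$ for each $[A]\psi\in T$.

2. Adam either keeps the current run, if there is one and it is not closed, or starts a new run from some $\langle A\rangle\psi\in T$, with focus $q_A()$. In the second case, if the old run made no novel step, all entries created during it are deleted.

3. Let the focus be $q(\bar a)$. Eve chooses $q\Rightarrow_Vq'$ and a quantifier or step transition from $q'$ to some $q''$.
   - If it is a quantifier $Q$, an *event* takes place. Adam performs a chase and then chooses a parameter $b$, fresh if $Q=\exists$. The focus becomes $q''(\bar a,b)$ and phase 3 is repeated.
   - If it is a step $i$, the focus becomes $q''(\bar a)$. We apply $\partial_{V,a_i}$ to the base and to every entry, and update the window. If the step is novel, all ages increase by one and the trees of age $k+1$ are deleted. The round ends.

A player who cannot move loses. A run has at most $k$ events, so every round is finite.

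The *trace graph* of a play has, for each round, nodes for the members of $T$, the members of the base, the roots, and the runs. Besides the local edges, it has edges:

- from each base member or root present at the start of the round to its exits, and from a run that is closed to its target;
- from $[A]\psi$ to $q_A()$, and from $\langle A\rangle\psi$ to a run started from it;
- from a base member to its copies, and to the members of its derivative in the next round;
- from each surviving root, and from the run that makes the step, to itself in the next round.

An infinite path in this graph is a *bad trace* if it eventually stays in one run, or if the formulas on it form a bad sequence. Eve wins an infinite play if it has no bad trace.

Let $\mathcal G_M$ be the following variant. As part of any move, Adam may delete non-root entries together with their descendants, and he loses if the store ever has more than $M$ entries.

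**Proposition 1.** *If $\varphi_0$ is satisfiable, then Eve wins $\mathcal G$ and every $\mathcal G_M$. If Eve wins $\mathcal G$, then $\varphi_0$ is satisfiable.*

We first record some bounds. Put $\ell=k(k+2)$.

**Lemma 3.** *In every play the following hold.*

(a) *The parameters of the base lie in the window.*

(b) *A tree deleted because of its age holds only empty sets.*

(c) *Trees have depth at most $k$, and each constraint in the store has at most $3k$ parameters.*

(d) *The roots present at any time were created in at most $\ell$ events.*

*Proof.* Consider a period in which at most $k$ distinct parameters are used in steps. Each of them stays in the window once it has been used. Hence the period has at most $k$ novel steps. With Lemma 1(c) this gives (b). It also gives (a), since a base member descends from some $q_A()$ by derivatives alone.

The depth bound follows from the weights. A parameter of an entry comes from the window at the creation of the root, from one of at most $k$ novel steps, or from one of at most $k$ expansions. This gives (c).

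For (d), take the oldest root. At most $k$ novel steps have been made since its creation. Every other root was created in the same run, in a later run with a novel step, or in the current run. These are at most $k+2$ runs. ∎

### Soundness

Suppose $\varphi_0$ is true somewhere. Eve maintains a world $w$ and a map $\eta$, and she gives each node of the trace graph a signature.

- A formula $\psi$ gets $s(w,\psi)$.
- A base member gets the least $\alpha$ such that it holds at $(w,\alpha)$.
- A root keeps the signature $\alpha$ of the base member from which it was copied. Every constraint in its tree will hold at $(w,\alpha)$.
- A run keeps the signature $\alpha$ of the diamond from which it started. At its start, Eve fixes a winning strategy as in (S2).

In phase 1 she plays the valuation at $w$, all subformulas true at $w$, and disjuncts as in (S1). She closes the run whenever its focus exits and $w$ is in its goal. This is legal by Lemma 2 and (S3).

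In phase 3 she follows the strategy of the run. That strategy does not stop before the next step, since otherwise she would have closed the run. When Adam names a fresh parameter for an existential quantifier, in a chase or in the focus, she redefines $\eta$ on it to be a suitable witness. At a step she moves to the successor chosen by the strategy. Lemma 2 preserves her invariants, and deletions do no harm.

No run is kept forever, because its strategy wins. Signatures do not increase along edges, except from a variable to its body. By (S3) there is no bad trace.

### Completeness

Fix a winning strategy for Eve in $\mathcal G$. We build a tree of plays consistent with it, in stages that are each finite. A parameter is *unused* if it has not yet appeared anywhere in the construction.

The *worlds* are the nodes at which a round begins. A world $v$ has the sets $V_v$ and $T_v$ that Eve plays there, and $V_v$ is its valuation. The agents are the parameters. We put $(v,v')\in R_a$ if $v'$ follows $v$ by one round whose step has parameter $a$.

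Alongside the tree we create *demands*. A demand $d$ has an *origin* $(u,[A]\psi)$ and is *born* at some world. At that world and at every world $v$ below it, $d$ has a *value* $d(v)$, which is a set of constraints. Values propagate by
$$d(v')=\partial_{V_v,a}\,d(v)\qquad\text{for }(v,v')\in R_a .$$
There are two ways to create a demand.

- When a world $u$ is added, each $[A]\psi\in T_u$ yields an *initial* demand with origin $(u,[A]\psi)$. It is born at $u$ with value $\{q_A()\}$.
- Let $Qy\,\Theta$ be an opening of a member of $d(v)$. We may create a *child* of $d$ with the same origin, born at $v$ with value $\Theta[b/y]$. If $Q=\exists$, then $b$ must be unused, and the child *owns* $b$.

Consider a node in the round of $v$, after phase 1. We consider only demands born at or above $v$. A base member or root is *linked* to an origin if the trace graph has a path to it from that origin which meets no other formula. A demand $d$ is *present* if every member of $d(v)$ is a linked base member, or is held in the tree of a linked root. We maintain the following invariant at all such nodes.

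> $(*)$ Every initial demand is present, and so is every demand that owns a parameter occurring in the position.

**Lemma 4.** *At a node satisfying $(*)$, there is a chase after which all demands created so far, and born at or above the current world, are present.*

*Proof.* Treat the demands in order of creation. Let $d$ be the next one that is not present. Then $d(v)\ne\emptyset$, and $d$ was obtained from an opening $Qy\,\Theta$ and a parameter $b$. Its parent $d'$ is already present. Let $\partial^*$ be the composite derivative along the path from the birthplace of $d$ to $v$.

We claim that no step on this path uses $b$. Suppose one does. If $Q=\forall$, then the last clause of Definition 5, applied at the first such step, gives $d(v)\subseteq d'(v)$. So $d$ would be present. If $Q=\exists$, then by $(*)$ the parameter $b$ is no longer in the window. So the path uses $k+1$ distinct parameters, and $d(v)=\emptyset$. Both cases are contradictory.

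By Lemma 1(a,b), $d(v)=(\partial^*\Theta)[b/y]$, and $Qy\,\partial^*\Theta$ is an opening of a member of $d'(v)$. Adam expands a linked occurrence of that member with $b$, copying it first if necessary. This makes $d$ present.

It remains to check that $b$ is fresh when $Q=\exists$. By $(*)$ it was fresh when the chase began. The entries added since then hold base members, or values of demands older than $d$. Those demands did not contain $b$ at birth, so they could have acquired it only from a step. There is no such step above the birthplace of $d$, because $b$ was unused when $d$ was created. There is none below it, by the claim. ∎

The construction dovetails the following countably many tasks.

- For every opening of every member of every value $d(v)$, create a child for each parameter if the quantifier is $\forall$, and one child if it is $\exists$.
- At every node in phase 2, add each move of Adam.
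- At every event, add a move for each parameter if the quantifier is $\forall$, and a move for one unused parameter if it is $\exists$. In each such move Adam first performs the chase of Lemma 4 for the demands existing at that stage.

Eve's replies are added at once.

We check $(*)$. A newly owned parameter occurs in no existing position. After an event, all existing demands born at or above the world are present. A step brings no new parameter into the position, and it preserves presence by Lemma 3(b). Initial demands are always present through the base.

There remains the deletion in phase 2. The deleted run made no novel step. So every parameter that occurs after the deletion already occurred at the node just after that run was started. If a demand owns such a parameter, it was created before that node, and it was present there by $(*)$. It is still present, through the base and through entries that have not been deleted. Thus $(*)$ holds throughout.

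Now consider the evaluation game in the resulting structure. Eve stays at pairs $(v,\psi)$ with $\psi\in T_v$, and she follows the chosen disjuncts.

At $(u,[A]\psi)$ she chooses the set $U$ of worlds $v$ such that $d(v)$ has an exit under $V_v$, for some demand $d$ with this origin. She wins the game of $A$ with goal $U$ by maintaining that, after each transition other than a test, the current atom lies in the value of such a demand. Steps preserve this by Definition 5, and quantifiers preserve it through the children. If Adam stops, the world is in $U$.

Let $v\in U$. Apply Lemma 4, hypothetically, just after phase 1 at $v$. By Lemma 1(a) a chase produces no new exits. So some linked base member or root already has the exit $\psi$. It is not a newly added $q_A()$, since those do not exit. Hence $\psi\in T_v$, and the trace graph has a path from $(u,[A]\psi)$ to $(v,\psi)$ that meets no other formula.

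At $(u,\langle A\rangle\psi)$ she chooses the set of worlds at which the run started at $u$ from this formula is closed. She wins the game of $A$ by following that run in the tree. It cannot be kept forever, since that would give a bad trace. Again each world in the chosen set is reached by a path of the trace graph.

Every infinite play of the evaluation game therefore follows local edges in a single $T_v$ from some point on, or follows a trace along an infinite branch. In neither case is it bad. Literals are true by phase 1. So $\varphi_0$ holds at the root, and Proposition 1 is proved. ∎

## 5 Satisfiability problem

Let $N$ be an upper bound on $\ell$, on the size of the normal form with its automata, and on the number of constraints over $5k+\ell$ fixed parameters. Each level of quantifiers costs one exponential. So we can take $N=\exp_{k+O(1)}(n)$, where $n$ is the length of the input.

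**Proposition 2.** *There is a computable $M=2^{N^{O(1)}}$ such that if $\varphi_0$ is unsatisfiable, then Adam wins $\mathcal G_M$.*

*Proof.* By Lemma 3(a,d), each round has $N^{O(1)}$ nodes in the trace graph. Number the base members by a fixed order on constraints, and the roots by order of creation. A nondeterministic Büchi automaton with $N^{O(1)}$ states can then guess a bad trace while reading the graphs of the successive rounds. Determinize it into a parity automaton with $2^{N^{O(1)}}$ states [17].

Add to the positions the state of this automaton and the part of the current round's graph built so far. Then $\mathcal G$ is a parity game with finitely many priorities, so it is positionally determined [5, 22]. By Proposition 1, Adam has a positional winning strategy $\tau$. We work in the tree of plays consistent with $\tau$.

The *control* of a position is everything except the non-root entries and the sets held by the roots. Over a given set of at most $2k+\ell$ parameters there are $2^{N^{O(1)}}$ controls.

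*Few futures.* Fix a node $m$. Let $m'$ be a node at or below it at which a round begins, with at most $k$ novel steps in between. Call a run *significant* if it is current at $m$, is current at $m'$, or makes one of these novel steps. There are at most $k+2$ significant runs. Let $e_1,\dots,e_r$ be their events between $m$ and $m'$, so that $r\le\ell$. These events cut the path into $r+1$ intervals.

The *description* of the path lists, for each interval:

1. the control at its end;
2. the composite derivative along it, as a function on constraints with at most $3k$ parameters;
3. which of the roots present at its start survive;
4. whether the run current at its start has been replaced, and if so, whether that run's entries were deleted.

The description determines the position at $m'$. Indeed, an entry created inside an interval belongs to an insignificant run, so it is deleted before the interval ends. The store at the end of an interval therefore consists of the survivors from its start, transformed by item 2. So items 1–4 determine the position at the end of an interval from the position at its start. Since $\tau$ is positional, they also determine Adam's move at the next event $e_j$. This induction also identifies each entry at $m'$ as a specific entry of $m$, or as one created at a specific $e_j$.

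We count the descriptions. Let $K_j$ consist of the parameters in the window and focus at $m$, together with those appended to the focus at $e_1,\dots,e_j$. Then $|K_j|\le2k+\ell$, and $K_j$ is determined by the first $j$ intervals.

In the next interval, every step uses a parameter of $K_j$. This is because a novel step belongs to a significant run, and any other step uses a parameter from the window. By Lemma 3(a), the control at the end of that interval also has its parameters in $K_j$.

The composite derivative commutes with all permutations of parameters that fix $K_j$ pointwise. So item 2 is determined by its values on constraints over $K_j$ and $3k$ further parameters. This leaves at most $2^{N^2}$ choices. Altogether there are $2^{N^{O(1)}}$ descriptions, *independently of the size of the store at $m$*.

*Pruning.* Consider a node at which a round begins. For each root, each valuation $V$, and each exit of that root under $V$, call the oldest entry of the tree having this exit a *witness*. A node has $2^{N^{O(1)}}$ witnesses.

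An entry is *needed* at $m$ if it is a root, or if it is an ancestor of a witness at some node $m'$ at or below $m$. Here an entry counts as its own ancestor. In the second case the tree of the entry survives until $m'$, so there are at most $k$ novel steps in between. The description of the path determines the witnesses at $m'$ and their ancestors at $m$. Each witness has at most $k+1$ ancestors. Hence at most $M_0=2^{N^{O(1)}}$ entries are needed at any node.

Put $M=2M_0$. In $\mathcal G_M$, Adam simulates $\tau$ with the same parameters. In each move he creates, and then retains, only the entries needed at the resulting node.

This is legal. The parent of a needed entry is needed. An entry needed at a node was needed at every earlier node at which it existed. A parameter that is fresh for the full store is fresh for the smaller one. The store never has more than $M$ entries.

All roots and all witnesses are retained. So at the start of each round, every root has the same exits as in $\mathcal G$, under every valuation. Eve therefore has the same legal moves, and the trace graphs coincide. Since $\tau$ wins, so does the simulation. ∎

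By Propositions 1 and 2, $\varphi_0$ is satisfiable if and only if Eve wins $\mathcal G_M$. A position of $\mathcal G_M$ mentions $(MN)^{O(1)}$ parameters, so by renaming we may confine Adam to a fixed pool of that size. We obtain a finite parity game, which can be constructed and solved in time $\exp_{O(1)}(N)$. This proves the upper bound in Theorem 1.

## 6 Lower bound

We use a box to attach agents to the positions of a path, and a diamond to question them about a word written along that path. It is convenient to describe the questioning separately.

### Scripts

Fix an alphabet $\Sigma$ and regular languages $L_1,\dots,L_r$ over it. The alphabet contains padding letters $\flat,p_1,\dots,p_r$. *Scripts* are built with $;$ and $\cup$ from three instructions. They are played on a growing word $c_1\cdots c_h$, which is initially empty.

- **write** $L$, for a regular language $L$ without padding letters. Eve appends a word of $L$. She loses if there is none.
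- **pick** $z$. Adam assigns a natural number to $z$.
- **deny** $L_i(z,z')$. The atom $L_i(z,z')$ *holds* if $z\le z'\le h$ and $c_{z+1}\cdots c_{z'}\in L_i$. If it holds, Eve loses. Otherwise $\flat p_i$ is appended.

At $\cup$ Eve chooses a branch. She wins by reaching the end of the script.

We require that each variable is picked at one place, before it is used. We also require that all atoms with a given second argument have the same first argument, called its *parent*. The parent must be picked earlier, and the distinct languages in these atoms must be disjoint. A strategy of Adam is *modest* if he always picks numbers at most $h$.

**Lemma 5.** *From a script one can compute, in elementary time, programs $\pi$ and $\rho$ with the following properties. If Eve wins the script, then $[\pi]\bot\wedge\langle\rho\rangle\top$ is satisfiable. If Adam has a modest winning strategy, then it is unsatisfiable.*

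*Proof.* Treat letters as propositions. The program $\rho$ is $\forall x$ followed by a translation of the script:

- **write** $L$ becomes an expression for $L$, with each letter $c$ replaced by $x;c?$;
- **pick** $z$ becomes $\exists z$, which is universal inside the diamond;
- **deny** $L_i(z,z')$ becomes $z;\flat?;z';p_i?$.

Let $K$ be one more than the number of picks. Let $\gamma_L$ be $\forall u_1;\dots;\forall u_K$ followed by an expression for $L$, with each letter $c$ replaced by $(u_1\cup\dots\cup u_K);c?$. So $[\gamma_L]$ ranges over the paths that spell a word of $L$ and use at most $K$ agents. Write $\gamma$ for $\gamma_{\Sigma^*}$, and put
$$\pi_0=\bot?,\qquad \pi_{d+1}=\bigcup_i\ \gamma_{L_i};\exists y_d;\big((\gamma;y_{d+1};\flat?;y_d;p_i?)\cup\pi_d\big),\qquad \pi=\gamma;\exists y_K;\pi_K .$$

Suppose Eve wins the script. Unfold her strategy into a tree with agents $\mathbb N$ and one world for each appended letter. That letter is the only proposition true at the world. Written letters are reached by agent $0$. The two letters of a denial are reached by the values of $z$ and $z'$. Then $\langle\rho\rangle\top$ holds at the root.

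For $[\pi]\bot$, let the witness of every existential quantifier be the depth of the current world. A violation would give depths $j\le j'$ with a word of $L_i$ between them, followed later by steps of $j$ and $j'$ leading to $p_i$. These steps come from a denial of $L_i(j,j')$ at a time when that atom holds. This is impossible, since Eve's strategy wins.

Conversely, suppose the formula is true at $w_0$ and Adam has a modest winning strategy. Call an agent $a$ a *$d$-pointer to $w$* if $[\pi_d]\bot$ holds at $w$ with $y_d=a$. Play Adam's strategy against the moves supplied by $\langle\rho\rangle\top$. This produces a path $w_0w_1\cdots$ with at most $K$ agents. Since $[\pi]\bot$ holds, every world on the path has a $K$-pointer.

When Adam picks position $j'$ for $z'$, we give the diamond a $d$-pointer to $w_{j'}$, with $d$ at least the number of picks still to come. If one of the atoms $L_i(z,z')$ of the script holds, it is unique. In that case we take the witness that the pointer for the parent $z$ provides at $w_{j'}$, in branch $i$. Otherwise we take any $K$-pointer.

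If Eve now denied an atom that holds, the path would violate the corresponding subprogram $\gamma;y_{d+1};\flat?;y_d;p_i?$. So all her denials are safe, and she reaches the end of the script. This is a contradiction. ∎

### Counters

Put $t_0=1$ and $t_{j+1}=2^{t_j}$. An instance of the tiling problem consists of tiles, horizontal and vertical compatibility relations, tiles $t_{\rm in}$ and $t_{\rm fin}$, and a number $n\ge1$ in unary. It asks for a tiling of a rectangle of width $t_n$ whose first and last rows begin with $t_{\rm in}$ and $t_{\rm fin}$ respectively. By the usual encoding of space-bounded machines, this problem is Tower-hard [18]. We may assume that every tile is vertically compatible with some tile above it.

We encode tilings with nested counters, following Stockmeyer [19]. For $j\le n+2$ we have opening and closing brackets of level $j$. An opening bracket has a *colour* $c=(c^1,c^2)$. This is a pair of bits if $j<n$, a pair of tiles if $j=n$, and absent if $j>n$.

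A *$0$-preblock* is a pair of brackets of level $0$. It has value $0$ and no bits. For $j>0$, a *$j$-preblock* is a pair of brackets of level $j$ around a non-empty sequence of $(j-1)$-preblocks, its *children*. If the children have colours $c_0,\dots,c_s$, we require the following.

- If $j\le n$, then $c_0^2\cdots c_s^2$ is the binary successor of $c_0^1\cdots c_s^1$, modulo $2^{s+1}$. The $c_i^1$ are the *bits* of the preblock, and the number they denote is its *value*.
- If $j\le n+1$, then all bits of the first child are $0$, and the last child is the only one all of whose bits are $1$.
- If $j=n+1$, then $(c_i^1,c_{i+1}^1)$ is horizontally compatible and $(c_i^1,c_i^2)$ is vertically compatible.
- If $j=n+2$, then the first components in the first and last child begin with $t_{\rm in}$ and $t_{\rm fin}$ respectively.

The $j$-preblocks form a regular language $\mathit{Pre}_j$, computable in elementary time.

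A *block* is a preblock whose children are blocks, and in which consecutive children $A,B$ *agree*. This means that the second components of the colours of the children of $A$ are, in order, the first components of those of $B$.

By induction, for $1\le j\le n+1$ the children of a $j$-block have the values $0,\dots,t_{j-1}-1$ in order. For $j\le n$, every value below $t_j$ is the value of a $j$-block. An $(n+2)$-block exists if and only if the tiling exists.

A *$j$-defect* consists of consecutive sibling $(j+1)$-preblocks $A,B$ and respective children $A',B'$. These children must be blocks of equal value, with colours $c,c'$ such that $c^2\ne c'^1$. Again by induction, an $m$-preblock is a block if and only if it contains no $j$-defect with $j\le m-2$.

We identify a preblock with the position of its opening bracket. Each write instruction will begin with its own marker $\#$. We use the following languages.

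- $\mathit{In}^j_\#$: words ending in $\#$, then brackets only, the last of which opens level $j$.
- $\mathit{Next}^j$: words whose only closing bracket of level $j$ is the penultimate letter, and whose last letter opens level $j$.
- $\mathit{Child}^j_c$: words without a closing bracket of level $j$, whose last letter opens level $j-1$ with colour $c$.

If $\mathit{In}^j_\#(o,a)$ holds, then $a$ is a $j$-preblock in the word written after $\#$. The converse holds for $o=0$. When their first argument is a $j$-preblock, the other two atoms define its next sibling and its children of colour $c$. Appending padding never changes the truth of these atoms.

For a set $C$ of pairs of colours, let $\mathit{None}^j_C$ be the sequential composition, over all $(c,c')\in C$, of
$$\textbf{deny }\mathit{Child}^j_c(a,a')\ \cup\ \textbf{deny }\mathit{Child}^j_{c'}(b,b').$$
If $a,b$ are $j$-preblocks, Eve gets through this script unless $a',b'$ are children of $a,b$ with colours in $C$. Now define
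$$\begin{aligned}
\mathit{Block}_m={}&\textbf{write }\#\mathit{Pre}_m;\ \mathit{Check}_0;\dots;\mathit{Check}_{m-2},\\
\mathit{Check}_j={}&\textbf{pick }o,a,b,a',b';\ \big(\textbf{deny }\mathit{In}^{j+1}_\#(o,a)\cup\textbf{deny }\mathit{Next}^{j+1}(a,b)\\
&\qquad\cup\ \mathit{None}^{j+1}_{c^2\ne c'^1}\cup\mathit{Diff}_j(a',b')\big),\\
\mathit{Diff}_0(a,b)={}&\textbf{write }\emptyset,\\
\mathit{Diff}_{j+1}(a,b)={}&\mathit{Block}_j;\ \textbf{pick }o,e,a',b';\ \big(\textbf{deny }\mathit{In}^j_\#(o,e)\cup\mathit{None}^{j+1}_{c^1=c'^1}\\
&\qquad\cup\ \mathit{Diff}_j(a',e)\cup\mathit{Diff}_j(b',e)\big).
\end{aligned}$$
Every copy of a subscript uses new picked variables and new markers. In $\mathit{Check}_j$, the marker is that of the enclosing $\mathit{Block}_m$. In $\mathit{Diff}_{j+1}$, it is that of the displayed $\mathit{Block}_j$. These scripts satisfy our requirements and have elementary size.

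**Lemma 6.**

(a) *Let $a,b$ be $j$-blocks, with $j\le n$. If their values differ, Eve can get through $\mathit{Diff}_j(a,b)$. If their values are equal, Adam can stop her modestly.*

(b) *Eve can get through $\mathit{Block}_m$ by writing any $m$-block. If she writes anything else, Adam can stop her modestly.*

*Proof.* We use simultaneous induction. Part (b) for $m$ uses (a) for $j\le m-2$, and part (a) for $j+1$ uses both parts for $j$. Part (a) for $j=0$ is trivial.

(b) Suppose Eve has written a block. In $\mathit{Check}_j$, if none of the first three branches is safe, then $a',b'$ are children of consecutive siblings and have mismatched colours. There is no defect, so their values differ, and she takes the last branch. If instead she has written a preblock with a $j$-defect, Adam picks $o=0$ and that defect in $\mathit{Check}_j$. Then every branch loses for her.

(a) Suppose the values of the $(j+1)$-blocks $a,b$ differ. Eve writes a $j$-block whose value is an index at which their bits differ. If neither of the first two branches is safe, then $e$ is this block, and $a',b'$ are children of $a,b$ carrying the same bit. They cannot both have the value of $e$. So she gets through one of the last two branches.

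Suppose the values are equal. By (b), Eve must write a $j$-block. Adam picks $o=0$, that block as $e$, and the children of $a,b$ that have its value. These children carry the same bit, so every branch loses for her. ∎

Thus Eve wins $\mathit{Block}_{n+2}$ if the tiling exists, and Adam wins modestly otherwise. With Lemma 5 this completes the proof of Theorem 1.

## 7 Quantifiers under iteration

Condition 3 of Definition 1 ensures that a box is finished once a path has used more than $k$ agents. Consider the modality
$$[\mathsf{re}]=[\forall x;\,x;\,(\forall z;z)^*;\,x],$$
which violates this condition. The formula $[\mathsf{re}]\varphi$ says that whenever the agent who moves now moves again, $\varphi$ holds afterwards.

**Theorem 2.** *For the μ-calculus with the modalities $[\exists]$, $[\forall]$ and $[\mathsf{re}]$, satisfiability is $\Sigma^0_1$-hard. In particular, its valid formulas are not recursively enumerable.*

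We reduce the following $\Sigma^0_1$-complete problem: is there, for some $n$, a tiling of $\{0,\dots,n\}^2$ with $t_{\rm in}$ at $(0,0)$ and $t_{\rm fin}$ at $(n,n)$? The coordinates will be encoded by the stages of a least fixpoint.

A *fact* is a relation symbol applied to a tuple of ordinals. A *rule* has the form
$$A(\bar x)\wedge B(\bar y)\to\bigvee_cC_c(\bar s_c).$$
The variables in $\bar x\bar y$ are distinct. Each entry of $\bar s_c$ is $z$, $z^-$ or $*$, where $z$ is one of these variables. Given values for the variables, a set of facts *satisfies* $C(\bar s)$ if it contains some $C(\bar\gamma)$ with $\gamma_i\le z$ when $s_i=z$, and $\gamma_i<z$ when $s_i=z^-$. Satisfaction is preserved when the values of the variables increase. A set of facts is *closed* if, for each rule and each two of its facts matching the premises, it satisfies some disjunct.

We use a binary symbol $P$, and a symbol $T_t$ of arity four for each tile $t$. For pairs $x=(x_1,x_2)$ and $x'=(x_1',x_2')$, abbreviate as follows.

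| Abbreviation | $x\le x'$ | $x<x'$ | $x\ll x'$ | $\mathit{notfirst}(x)$ | $\mathit{notlast}(x)$ |
|---|---|---|---|---|---|
| Atom | $P(x_1',x_2)$ | $P(x_1'^-,x_2)$ | $P(x_1'^-,x_2^-)$ | $P(x_1^-,*)$ | $P(*,x_2^-)$ |

The rules, in which all variables are pairs, are these.

1. $P(x)\wedge P(y)\to\bigvee_tT_t(x,y)$.
2. $T_t(x,y)\wedge T_{t'}(x',y')\to x'\le x\ \vee\ x\ll x'\ \vee\ y<y'\ \vee\ y'<y$, for horizontally incompatible $(t,t')$. There is a symmetric rule for vertically incompatible pairs.
3. $T_t(x,y)\wedge P(z)\to\mathit{notfirst}(x)\vee\mathit{notfirst}(y)$, for $t\ne t_{\rm in}$. There is a similar rule with $\mathit{notlast}$, for $t\ne t_{\rm fin}$.

**Lemma 7.** *If some closed set contains a $P$-fact, then a tiling exists. If a tiling exists, then some finite closed set of facts over $\mathbb N$ contains a $P$-fact.*

*Proof.* The componentwise minimal $P$-facts of a closed set form an antichain. When the first coordinate increases, the second decreases, so the antichain is finite. List it as $p_0,\dots,p_n$ by increasing first coordinate.

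For $x=p_i$ and $x'=p_j$, the five abbreviations say exactly $i\le j$, $i<j$, $i+1<j$, $i>0$ and $i<n$. For example, $x\ll x'$ asks for a $p_m$ with $m<j$ and $m>i$. By rule 1 we can place at $(i,j)$ a tile $t$ such that $T_t(p_i,p_j)$ is satisfied. By rules 2 and 3, and monotonicity in the variables, this is a tiling.

Conversely, given a tiling, take the facts $P(i,n-i)$, and the facts $T_t(i,n-i,j,n-j)$ where $t$ is the tile at $(i,j)$. ∎

*Proof of Theorem 2.* Write rule $r$ as $A_r(\bar x)\wedge B_r(\bar y)\to\bigvee_cC_{r,c}(\bar s_{r,c})$, where $x_j$ and $y_j$ now denote single coordinates. We use propositions $A$ and $\hat A$ for each symbol $A$, a proposition $e_{r,c}$ for each disjunct, and a proposition $h$. For $1\le j\le4$ put
$$F_j(\bar X,\bar Y)=\bigwedge_{s_{r,c,i}\in\{x_j,x_j^-\}}[\mathsf{re}][\forall](e_{r,c}\to Z_i)\ \wedge\bigwedge_{s_{r,c,i}\in\{y_j,y_j^-\}}[\mathsf{re}](e_{r,c}\to Z_i).$$
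In each conjunct, $Z_i$ is $X_i$ if $s_{r,c,i}$ carries a minus sign, and $Y_i$ otherwise. Let $\xi_j$ be the $j$-th component of $\mu\bar X.\nu\bar Y.\bar F$. Simultaneous fixpoints are expressible in the μ-calculus in the usual way. Let $\Phi=P\wedge[\forall]^*(\Phi_1\wedge\Phi_2)$, where
$$\Phi_1=\bigwedge_A\Big(A\to\langle\exists\rangle h\wedge[\mathsf{re}]\hat A\wedge\bigwedge_{j\le\mathrm{arity}(A)}\xi_j\Big),$$
$$\Phi_2=h\to\bigwedge_r\langle\forall\rangle\Big(\hat A_r\to\langle\forall\rangle\big(\hat B_r\to\bigvee_c(e_{r,c}\wedge C_{r,c})\big)\Big).$$

Suppose $\Phi$ holds somewhere. Define the stages $\bar X^\alpha=\nu\bar Y.\bar F(\bigcup_{\beta<\alpha}\bar X^\beta,\bar Y)$. Let $\mathrm{rk}_j(w)$ be the least $\alpha$ with $w\in X_j^\alpha$. We build an infinite path, beginning at the initial $P$-world.

At a world $w$ reached with label $A$, record the fact $A(\mathrm{rk}_1(w),\dots)$. Move to an $h$-world, and associate with the fact the agent used in this move.

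At the $h$-world, select a rule $r$ and two recorded facts matching its premises, with agents $a$ and $b$. Follow $\Phi_2$, first with $a$ and then with $b$. The conjuncts $[\mathsf{re}]\hat A$ make both antecedents true. So we reach a world satisfying some $e_{r,c}\wedge C_{r,c}$, and we continue with the label $C_{r,c}$.

This last world is reached by $[\mathsf{re}][\forall]$ from the world of the first fact, and by $[\mathsf{re}]$ from the world of the second. By the definition of $\bar F$, its ranks satisfy the disjunct $c$. If the selections are made fairly, the recorded facts form a closed set. By Lemma 7 a tiling exists.

Conversely, take a finite closed set as in Lemma 7, and use its facts as agents. The worlds are a start world, a hub, and all tuples $(r,f)$ and $(r,f,g)$, for rules $r$ and facts $f,g$. There are edges
$$\text{hub}\xrightarrow{f}(r,f)\xrightarrow{g}(r,f,g).$$
The hub satisfies $h$ and every $\hat A$. A tuple satisfies $\hat A$ for the symbol $A$ of its last fact.

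If $f,g$ match the premises of $r$, choose a satisfied disjunct $c$ and a fact witnessing it. The world $(r,f,g)$ then satisfies $e_{r,c}$ and *carries* that fact. The start world carries a $P$-fact. A world carrying a fact $f$ is labelled with the symbol of $f$, and its only outgoing edge is an $f$-edge to the hub.

All parts of $\Phi$ other than the $\xi_j$ are immediate. Let $U^m_j$ be the set of worlds carrying a fact whose $j$-th entry exists and is at most $m$. Put $U_j^{-1}=\emptyset$. Start from a world carrying $f$. The only $e_{r,c}$-worlds reached by $[\mathsf{re}][\forall]$ have the form $(r,f,g)$, and the only ones reached by $[\mathsf{re}]$ have the form $(r,g,f)$. By the choice of the witnessing facts,
$$U_j^m\subseteq F_j(\bar U^{m-1},\bar U^m).$$
By induction $\bar U^m\subseteq\bar X^m$. So the required $\xi_j$ hold, and $\Phi$ is true at the start world. ∎

## 8 Discussion

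Over arbitrary relations and a constant set of agents, implicit quantification remains decidable with any pattern of quantifiers, with transitive closure along the quantified agents, and with fixpoints over worlds. In the presence of fixpoints, remembering one agent across moves of unboundedly many others is already enough for undecidability.

Several questions remain open. Theorem 2 places a universal quantifier under the star, and we do not know whether existential quantifiers alone can be allowed there. Our model construction produces infinite trees with infinitely many agents. It says nothing about finite satisfiability, or about the case where each $R_i$ is an equivalence relation, which is the natural one for epistemic applications. For fixed rank we have an elementary upper bound, but not the exact complexity. Finally, the clauses of Definition 5 can be read as valid implications, and it would be interesting to extend them to a complete Hilbert-style system in the spirit of [14].
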